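\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\fvn}{fvn}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\pw}{pw}
\newcommand{\gfm}{\textsc{Generalized Fair Matching}}
\newcommand{\fm}{\textsc{Fair Matching}}
\newcommand{\prob}[3]{\begin{center}\fbox{\begin{minipage}{.95\textwidth}
\textsc{#1}\\[3pt]\textbf{Input:} #2\\[2pt]\textbf{Question:} #3
\end{minipage}}\end{center}}

\title{A Short Proof of the Hardness of\\ Fair Many-to-One Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G=(U\cup V,E)$ be a bipartite graph in which the vertices of $U$ have colors and the vertices of $V$ have thresholds. \gfm\ asks for an assignment of each vertex of $U$ to a neighbor such that, at every $v\in V$, the numbers of assigned vertices of any two colors differ by at most the threshold of $v$. Javadi and Shokouhi proved that this problem is W[1]-hard with respect to feedback vertex number and tree-depth, even if the degrees in $U$ are at most two. We give a much shorter proof of a stronger statement: with the same degree bound and an unrestricted number of colors, the problem is NP-hard on graphs of feedback vertex number one and tree-depth at most four. The same two gadgets also give their hardness theorem for path-width, now with three colors, degrees at most two in $U$, and the feedback vertex number as a further parameter. Both of their theorems remain true when all thresholds are zero.
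\end{abstract}

\section{Introduction}

In a left-perfect many-to-one matching of a bipartite graph $G=(U\cup V,E)$, each vertex of $U$ is assigned to one of its neighbors, and a vertex of $V$ may receive any number of vertices. One may think of students and schools, or of voters and districts. When $U$ is colored by a set $C$ of colors, the Max-Min criterion asks that each vertex of $V$ receive nearly the same number of vertices of every color. The permitted difference is a single number $\ell$ in \fm, and it depends on the vertex in \gfm.

Boehmer and Koana~\cite{BK} showed that \fm\ is polynomial for two colors, NP-hard for three colors, and FPT with respect to $|V|$. Javadi and Shokouhi~\cite{JS} then studied structural parameters of $G$, among them the feedback vertex number ($\fvn$), the tree-depth ($\td$) and the path-width ($\pw$). Write $\Delta_U$ for the maximum degree in $U$. Their main hardness theorem~\cite[Theorem~3]{JS} states that \gfm\ is W[1]-hard with respect to $(\fvn,\td)$, even when $\Delta_U=2$. Their second one~\cite[Theorem~4]{JS} gives W[1]-hardness with respect to $(\pw,|C|,\Delta_U)$. We know of no other proofs of these theorems.

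\paragraph*{Our Contributions}
We give a short proof of the main theorem (Theorem~\ref{thm:main}). The proof in~\cite{JS} starts from \textsc{Multicolored Clique}. It has gadgets that select vertices and edges, encodes indices by intervals of colors, and compares these intervals at a separate vertex for each ordered pair of classes. None of this is needed. The number of colors is not a parameter in the theorem, so a single vertex of threshold zero can check arbitrarily many equations, one per color. We let it check an instance of \textsc{Exact Cover}. This even gives NP-hardness for constant values of all the parameters.

The same gadgets give a short proof of the second theorem, in a stronger form (Theorem~\ref{thm:pw}). Section~\ref{sec:uniform}, which is not needed for either proof, treats the case of equal thresholds. Table~\ref{tab} lists the results. The algorithmic theorems of~\cite{JS} are not revisited here.

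\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
 & Thresholds & Colors & Hardness\\
\hline
Theorem~\ref{thm:main} & $0$ or $1$ & unrestricted & NP-hard for $\fvn\le1$, $\td\le4$\\
Theorem~\ref{thm:pw} & $0$ or $1$ & three & W[1]-hard for the parameter $(\fvn,\pw)$\\
Corollary~\ref{cor:zero}(i) & all $0$ & unrestricted & NP-hard for $\fvn\le2$, $\td\le4$\\
Corollary~\ref{cor:zero}(ii) & all $0$ & three & W[1]-hard for the parameter $(\fvn,\pw)$\\
Theorem~\ref{thm:one} & all $1$ & unrestricted & NP-hard for $\fvn\le1$, $\pw\le2$, $\td\le3$\\
\hline
\end{tabular}
\caption{Summary of the results. Each of them holds with $\Delta_U=2$.}\label{tab}
\end{table}

\paragraph*{Related Work}
Stoica et al.~\cite{Stoica} studied such assignment problems under another fairness measure, the margin of victory. Boehmer, Koana and Niedermeier~\cite{BKN} analyzed the version in which the districts must be connected. For the Max-Min measure, Kouteck\'y, Lassota and Ligthart~\cite{KLL} extended the tractability with respect to $|V|$ to instances with size constraints.

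Our two gadgets come from the reductions in~\cite{JS}. These already contain vertices that take all or none of their neighbors, padded by means of private leaves (the gadget $H[\hat C]$), and vertices whose load is fixed by pendant neighbors. The use of \textsc{Unary Bin Packing} in Theorem~\ref{thm:pw} is also from~\cite{JS}, and our chain is a simplification of the gadget $H_1[k,l]$ there. In their later work on \textsc{Fair Coloring}, the same authors encode a system of equations by one group per equation and one reference group~\cite[Theorem~3.1]{JS2}, which is close to our use of colors. What is new here is the direct encoding of \textsc{Exact Cover}, which makes the clique construction unnecessary, together with the stronger statements in Table~\ref{tab}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and refer to~\cite{Cygan} for parameterized complexity. The \emph{feedback vertex number} of a graph is the least number of vertices whose deletion leaves a forest. Its \emph{tree-depth} is the least number of levels of a rooted forest on its vertices in which every edge of the graph joins a vertex to an ancestor. Deleting a vertex lowers each of $\fvn$, $\td$ and $\pw$ by at most one.

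Let $G=(U\cup V,E)$ be bipartite, with a coloring $\col:U\to C$ and thresholds $L:V\to\mathbb Z_{\ge0}$. A \emph{left-perfect many-to-one matching}, or briefly a \emph{matching}, is a set $M\subseteq E$ containing exactly one edge at each vertex of $U$. If $u\in U$ and $uv\in M$, we say that $v$ \emph{takes} $u$. Let $M_c(v)$ be the set of vertices of color $c$ that $v$ takes. The vertex $v$ is \emph{fair} if
\[
\max_{c\in C}|M_c(v)|-\min_{c\in C}|M_c(v)|\le L(v),
\]
and $M$ is \emph{fair} if all vertices of $V$ are fair.

\prob{Generalized Fair Matching}{A bipartite graph $G=(U\cup V,E)$ with $C$, $\col$ and $L$ as above.}{Does $G$ have a fair matching?}

\fm\ is the special case in which $L$ is a constant $\ell$.

In our graphs, every vertex of $U$ is either a \emph{pendant}, with one neighbor, or a \emph{link}, with two neighbors called its \emph{ends}. A matching gives each pendant to its neighbor and each link to exactly one of its ends. A \emph{sink} is a vertex of $V$ of degree one and threshold one. A sink is always fair. A vertex of threshold zero is fair exactly when it takes equally many vertices of all colors, and this gives our two gadgets.

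\paragraph*{Switch}
A \emph{switch} is a vertex of threshold zero with exactly one neighbor of each color. It is fair if and only if it takes all its neighbors (it is \emph{on}) or none of them (it is \emph{off}).

\paragraph*{Counter}
A \emph{counter of demand $q$} is a vertex of threshold zero such that, for some color, its neighbors of that color are exactly $q$ pendants. It must take these pendants, so it is fair if and only if it takes exactly $q$ vertices of every color.

\section{Hardness Results}\label{sec:hard}

We prove the two hardness theorems in turn. The first reduction uses one counter and many colors. The second uses many counters and three colors.

\begin{theorem}\label{thm:main}
\gfm\ is NP-hard even when $\Delta_U=2$, $\fvn\le1$, $\td\le4$ and every threshold is $0$ or $1$. In particular, it is W[1]-hard with respect to $(\fvn,\td)$ on graphs with $\Delta_U=2$.
\end{theorem}

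\begin{proof}
We reduce from the following NP-complete problem~\cite{Karp}.

\prob{Exact Cover}{A finite set $X$ and a nonempty family $\mathcal F$ of subsets of $X$.}{Is there $\mathcal F'\subseteq\mathcal F$ such that each $x\in X$ lies in exactly one member of $\mathcal F'$?}

Let $C=X\cup\{*\}$, where $*\notin X$. Create a vertex $v_0$ of threshold zero with one pendant of color $*$. For each $S\in\mathcal F$, create a vertex $v_S$ of threshold zero and, for each $c\in C$, a link of color $c$ with one end $v_S$. The other end of this link is $v_0$ if $c\in S$, and a new sink otherwise (Figure~\ref{fig}, left). Thus each $v_S$ is a switch and $v_0$ is a counter of demand one.

\medskip\noindent\textbf{Proof of Sufficiency.}
Let $\mathcal F'$ be an exact cover. If $S\notin\mathcal F'$, let $v_S$ take all its links. If $S\in\mathcal F'$, give each link of $v_S$ to its other end. All switches are fair. The vertex $v_0$ takes its pendant and, for each $x\in X$, one link of color $x$ for every member of $\mathcal F'$ containing $x$. So it takes exactly one vertex of each color and is fair.

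\medskip\noindent\textbf{Proof of Necessity.}
Given a fair matching, let $\mathcal F'=\{S\in\mathcal F: v_S\text{ is off}\}$. Every other switch is on. Hence, for each $x\in X$, the number of links of color $x$ taken by $v_0$ is the number of members of $\mathcal F'$ containing $x$. This number is one, because $v_0$ is a fair counter of demand one. So $\mathcal F'$ is an exact cover.

\medskip
The graph $G$ is built in polynomial time and has $\Delta_U=2$. Apart from one isolated vertex, the components of $G-v_0$ are trees with three levels: a switch, its links, and their sinks. Therefore $\fvn\le1$ and $\td\le4$. For the last assertion, \textsc{Clique} belongs to NP, so it reduces in polynomial time to these instances. Their parameters are bounded by constants, so that reduction is also a parameterized reduction.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
 vtx/.style={circle,draw,minimum size=7.5mm,inner sep=0pt},
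 tok/.style={draw,fill=white,inner sep=2pt,font=\scriptsize},
 snk/.style={circle,fill,inner sep=1.8pt}]
\node[vtx] (h) at (0,0) {$v_0$};
\node[vtx] (S) at (2.2,0) {$v_S$};
\node[tok] (p) at (-1.1,0) {$*$};
\node[snk] (s1) at (3.9,0.7) {};
\node[snk] (s2) at (3.9,-0.7) {};
\draw (p)--(h);
\draw (h) to[bend left=35] node[tok]{$x$} (S);
\draw (h) to[bend right=35] node[tok]{$y$} (S);
\draw (S) -- node[tok]{$z$} (s1);
\draw (S) -- node[tok]{$*$} (s2);
\node[vtx] (a) at (5.6,0) {$a_i$};
\node[vtx] (w1) at (7.3,0) {$w_1$};
\node[vtx] (w2) at (9,0) {$w_2$};
\node[vtx] (w3) at (10.7,0) {$w_3$};
\node[vtx] (b) at (9,1.4) {$b_j$};
\node[snk] (s3) at (12.2,0) {};
\node[snk] (s4) at (9,-1.4) {};
\draw (a) -- node[tok]{$1$} (w1);
\draw (w1) -- node[tok]{$2$} (w2);
\draw (w2) -- node[tok]{$1$} (w3);
\draw (w3) -- node[tok]{$2$} (s3);
\draw (w1) -- node[tok]{$3$} (b);
\draw (w3) -- node[tok]{$3$} (b);
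\draw (w2) -- node[tok]{$3$} (s4);
\end{tikzpicture}
\caption{Left: the switch of $S=\{x,y\}$ for $X=\{x,y,z\}$. Right: the chain $P_{ij}$ for $x_i=2$, without the pendants of $a_i$ and $b_j$. Squares are vertices of $U$, labeled by color, and black dots are sinks.}\label{fig}
\end{figure}

\begin{theorem}\label{thm:pw}
\gfm\ is W[1]-hard with respect to $(\fvn,\pw)$, even when $|C|=3$, $\Delta_U=2$ and every threshold is $0$ or $1$. In particular, it is W[1]-hard with respect to $(\pw,|C|,\Delta_U)$.
\end{theorem}

\begin{proof}
We reduce from the following problem, which is W[1]-hard with respect to $m$~\cite{JKMS}. (The condition on the total size is obtained by adding items of size one.)

\prob{Unary Bin Packing}{Positive integers $x_1,\dots,x_n,m,B$, written in unary, with $\sum_i x_i=mB$.}{Is there a partition $A_1,\dots,A_m$ of $[n]$ with $\sum_{i\in A_j}x_i=B$ for all $j\in[m]$?}

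Let $C=\{1,2,3\}$. All vertices of $V$ other than sinks will have threshold zero. For each $i\in[n]$, create a vertex $a_i$ with one pendant of color $2$ and one of color $3$. For each $j\in[m]$, create a vertex $b_j$ with $B$ pendants of color $1$ and $B$ of color $2$. For each pair $(i,j)$, add the following gadget.

\paragraph*{Chain $P_{ij}$}
Create new vertices $w_1,\dots,w_{2x_i-1}$. Join consecutive terms of the sequence $a_i,w_1,\dots,w_{2x_i-1}$ by links of colors $1,2,1,2,\dots$, in this order. For each odd $t$, join $w_t$ to $b_j$ by a link of color $3$. Then make every $w_t$ a switch: for each color missing among its neighbors, join it to a new sink by a link of that color (Figure~\ref{fig}, right).

\medskip
All links at $a_i$ have color $1$ and all links at $b_j$ have color $3$, so these vertices are counters. The vertex $a_i$ is fair if and only if it takes exactly one link, and $b_j$ is fair if and only if it takes exactly $B$ links.

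Exactly one of two consecutive switches takes the link between them, so if both are fair, one is on and the other is off. Hence a chain whose switches are all fair is in one of two states.
\begin{itemize}
\item \emph{Active:} the odd switches are off and the even ones are on. Then $a_i$ takes one link of the chain and $b_j$ takes $x_i$ links of it.
\item \emph{Inactive:} the odd switches are on and the even ones are off. Then $a_i$ and $b_j$ take no link of the chain.
\end{itemize}
Either state can be realized, independently in each chain. Indeed, let the switches that are on take all their links. Each remaining link has an end that is not a switch, and we give it to that end.

\medskip\noindent\textbf{Proof of Sufficiency.}
Given a packing $A_1,\dots,A_m$, make $P_{ij}$ active if $i\in A_j$ and inactive otherwise. Each $a_i$ takes one link and each $b_j$ takes $\sum_{i\in A_j}x_i=B$ links, so the matching is fair.

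\medskip\noindent\textbf{Proof of Necessity.}
Given a fair matching, let $A_j=\{i: P_{ij}\text{ is active}\}$. Since $a_i$ takes exactly one link, $i$ lies in exactly one $A_j$. Since $b_j$ takes exactly $B$ links, $\sum_{i\in A_j}x_i=B$.

\medskip
The graph has $O(m^2B)$ vertices and $\Delta_U=2$. Deleting $b_1,\dots,b_m$ leaves a forest, so $\fvn\le m$. Each component of this forest contains at most one $a_i$. After deleting that vertex too, each component is a path (possibly a single vertex) from which some paths of at most two edges hang. Such a graph has path-width at most two: go along the main path, using one bag for each of its edges and one for each hanging path. Therefore $\pw\le m+3$, and the reduction is a parameterized one.
\end{proof}

\section{Uniform Thresholds}\label{sec:uniform}

The only vertices of nonzero threshold in Section~\ref{sec:hard} are the sinks, and a counting argument removes them.

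\begin{corollary}\label{cor:zero}
\fm\ with $\ell=0$ and $\Delta_U=2$ is
\begin{enumerate}
\item[(i)] NP-hard on graphs with $\fvn\le2$ and $\td\le4$;
\item[(ii)] W[1]-hard with respect to $(\fvn,\pw)$, even when $|C|=3$.
\end{enumerate}
\end{corollary}

\begin{proof}
In either construction, identify all sinks into a single vertex $d$ of threshold zero. Add pendants at $d$ until all color classes have the same size $N$. No link has two sinks as ends, so the matchings of the new graph $G'$ correspond to those of the old graph $G$, and each vertex of $V$ other than $d$ takes the same vertices as before. If all these vertices are fair, then together they take the same number $r$ of vertices of each color. So $d$ takes $N-r$ of each color and is fair as well. The two instances are therefore equivalent.

In the first construction, $G'-\{v_0,d\}$ is a disjoint union of stars and isolated vertices, which gives (i). In the second, $G'-d$ is a subgraph of $G$ together with isolated vertices. Hence $G'$ has $\fvn\le m+1$ and $\pw\le m+4$, which gives (ii).
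\end{proof}

With threshold one, a variant of the first reduction reaches the smallest possible structural bounds.

\begin{theorem}\label{thm:one}
\fm\ with $\ell=1$ and $\Delta_U=2$ is NP-hard on graphs with $\fvn\le1$, $\pw\le2$ and $\td\le3$.
\end{theorem}

\begin{proof}
We reduce from the following NP-complete problem~\cite{Li,DD}.

\prob{Monotone 3-Sat}{A CNF formula in which each clause has three distinct variables, either all unnegated (a \emph{positive} clause) or all negated (a \emph{negative} clause).}{Is the formula satisfiable?}

The colors are the clauses and two further colors $\alpha$ and $\beta$. Create a vertex $v_0$ with one pendant of color $\alpha$ and two of color $\beta$. For each variable $x$, create a vertex $v_x$ with one pendant of every color except the positive clauses containing $x$. For each clause $c$ and each variable $x$ in $c$, join $v_x$ to $v_0$ by a link $u_{x,c}$ of color $c$.

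The vertex $v_0$ is fair if and only if it takes one or two of the three links of each clause. At $v_x$, we have $|M_c(v_x)|=0$ if $c$ is a positive clause containing $x$ and $v_0$ takes $u_{x,c}$. We have $|M_c(v_x)|=2$ if $c$ is a negative clause containing $x$ and $v_x$ takes $u_{x,c}$. In all other cases $|M_c(v_x)|=1$. So $v_x$ is fair unless both $0$ and $2$ occur.

\medskip\noindent\textbf{Proof of Sufficiency.}
Given a satisfying assignment, choose in each clause $c$ a variable $x$ that satisfies it. If $c$ is positive, let $v_0$ take $u_{x,c}$. If $c$ is negative, let $v_0$ take the other two links of $c$. Give the remaining links to their other ends. Then $v_0$ is fair. The value $0$ occurs at $v_x$ only if $x$ is true, and the value $2$ only if $x$ is false, so every $v_x$ is fair.

\medskip\noindent\textbf{Proof of Necessity.}
Given a fair matching, make $x$ true if and only if the value $0$ occurs at $v_x$. For a positive clause $c$, the vertex $v_0$ takes some $u_{x,c}$, and this $x$ is true. For a negative clause $c$, some $v_x$ takes $u_{x,c}$. Then $2$ occurs at $v_x$, so $0$ does not, and this $x$ is false. Thus every clause is satisfied.

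\medskip
The construction takes polynomial time. The graph $G-v_0$ is a disjoint union of stars and isolated vertices, which gives the three bounds.
\end{proof}

\section{Concluding Remark}

Lowering any of the three bounds in Theorem~\ref{thm:one} forces $G$ to be a forest, and forests can be handled in polynomial time~\cite[Theorem~5]{JS}. Likewise, \fm\ is polynomial for two colors~\cite{BK}, so Corollary~\ref{cor:zero}(ii) uses as few colors as possible, unless $\mathrm{FPT}=\mathrm{W}[1]$. The results also answer three questions from the last section of~\cite{JS}.
\begin{itemize}
\item \gfm\ is not FPT with respect to $(\fvn,|C|)$ unless $\mathrm{FPT}=\mathrm{W}[1]$, by Theorem~\ref{thm:pw}.
\item It is not in XP with respect to treewidth unless $\mathrm{P}=\mathrm{NP}$, since the graphs in Theorem~\ref{thm:main} have treewidth at most two.
\item Both hardness theorems of~\cite{JS} hold when every threshold is zero, by Corollary~\ref{cor:zero}.
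\end{itemize}
The other questions asked there, such as the existence of a polynomial kernel with respect to the vertex cover number, are not addressed here.

\end{document}
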